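# Solvable Multi-Charge Ensembles and the Classical Root Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the one-dimensional log-gases with finitely many species whose correlation functions are determinants or Pfaffians of a kernel. The matrix $B$ of interaction exponents is any real symmetric matrix with positive diagonal, and no regularity is assumed of the kernel. When the species occupy disjoint intervals in fixed numbers, the gas is determinantal for all populations exactly when $B$ is the Gram matrix of linearly independent roots of type $\mathsf A$. It is Pfaffian for all populations exactly when the same holds with type $\mathsf{BC}$. In particular, the $\mathsf E_6,\mathsf E_7,\mathsf E_8$ quiver matrix models are not Pfaffian once every species is numerous enough. The same is true of the two-charge gas with fixed numbers. When the species share an interval and their numbers may be random, exactly three maximal irreducible sets of charges are compatible with Pfaffian correlations to all orders. One gives the two-charge ensemble. The other two give three-species ensembles interpolating between $\beta=2$ and $\beta=4$.

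**MSC2020:** 15B52, 60B20, 60G55, 82B23, 17B22

**Keywords:** multicomponent log-gas, Pfaffian point process, determinantal point process, root system, quiver matrix model

&nbsp;

A log-gas is commonly called solvable when all of its correlation functions are determinants or Pfaffians built from one kernel. Dyson's ensembles at $\beta=1,2,4$ are the basic examples, and there are more when several species are present. Shum and Sinclair [SS], following [RSX], mix charges one and two and obtain a Pfaffian interpolation between the circular orthogonal and symplectic ensembles. Forrester and Sinclair [FS] solve a two-species plasma lying between $\beta=2$ and $\beta=4$. Angelesco ensembles [Ku] and the Cauchy two-matrix model [BGS] are determinantal.

Each of these models was solved by finding a determinant identity. When no identity is found for some other gas, the question remains whether a kernel exists at all. We answer this question for an arbitrary matrix of exponents and large populations. The charges of a Pfaffian gas can be negated and fused without leaving the closure of the class of Pfaffian gases, and this leads to root systems. Three further obstructions then remove linear relations among the charges, the wrong root lengths, and $\mathsf E_6$.

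## 1. The Multi-Charge Model

There are $\ell$ species, and $B=(\beta_{ab})$ is a real symmetric $\ell\times\ell$ matrix with $\beta_{aa}>0$. Particles of species $a_1,\dots,a_n$ at $x_1,\dots,x_n$ have Boltzmann factor
$$\Omega(\mathbf x)=\prod_{i<j}|x_i-x_j|^{\beta_{a_ia_j}}.$$
If $\beta_{ab}=\langle q_a,q_b\rangle$ for vectors $q_a$ in a Euclidean space, we call the $q_a$ *charges*. We do not assume that charges exist. The *norm* of a vector $q$ always means $\langle q,q\rangle$, and $\Delta(\mathbf x)=\prod_{i<j}(x_j-x_i)$.

Consider a point process of such particles with locally integrable correlation functions $R$. It is *Pfaffian* if there is a function $\mathbf K$ from pairs of particles to $\mathbb C^{2\times2}$, with $\mathbf K(x,y)=-\mathbf K(y,x)^{\mathsf T}$, such that
$$R(x_1,\dots,x_n)=\operatorname{Pf}[\mathbf K(x_i,x_j)]_{i,j=1}^n$$
for every $n$, every choice of species and almost all positions. It is *determinantal* if the diagonal entries of $\mathbf K$ can be taken to vanish, so that $R=\det[\mathbf K_{12}(x_i,x_j)]$.

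For an orthonormal basis $e_1,\dots,e_d$ and $i\ne j$, put
$$\mathsf A_{d-1}=\{e_i-e_j\},\qquad \mathsf D_d=\{\pm e_i\pm e_j\},\qquad \mathsf{BC}_d=\mathsf D_d\cup\{\pm e_i,\ \pm2e_i\}.$$

## 2. Fixed Populations

Give species $a$ a nondegenerate compact interval $I_a$ and a positive continuous weight $w_a$. The *canonical ensemble* with population $\mathbf n$ has $n_a$ particles of species $a$ in $I_a$. Its density is proportional to $\Omega(\mathbf x)\prod_iw_{a_i}(x_i)$, which we assume integrable.

Say that $B$ is *of type $\mathsf{BC}$* if it is the Gram matrix of linearly independent vectors in some $\mathsf{BC}_d$. Define *type $\mathsf A$* in the same way.

**Theorem 2.1.**

1. *Suppose the intervals are pairwise disjoint. If $B$ is of type $\mathsf{BC}$, every canonical ensemble is Pfaffian. If $B$ is of type $\mathsf A$, every canonical ensemble is determinantal.*
2. *If $B$ is not of type $\mathsf{BC}$, there is $N_0=N_0(B)$ such that no canonical ensemble with $\min_an_a\ge N_0$ is Pfaffian. The same holds with "type $\mathsf A$" and "determinantal". Here the intervals may overlap, or be replaced by the unit circle.*

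We do not compute $N_0$. The quiver matrix model of a simple graph has $\beta_{aa}=2$, $\beta_{ab}=-1$ along edges, and $\beta_{ab}=0$ otherwise.

**Corollary 2.2.** *On disjoint intervals, and with all $n_a$ sufficiently large, the quiver matrix model of a connected graph is*

- *determinantal for the Dynkin diagrams $\mathsf A_n$;*
- *Pfaffian but not determinantal for $\mathsf D_n$, $n\ge4$;*
- *not Pfaffian for any other graph, including $\mathsf E_6,\mathsf E_7,\mathsf E_8$.*

Indeed, $B$ is positive definite only for Dynkin diagrams. Root subsystems of $\mathsf A_d$ have components of type $\mathsf A$, and those of $\mathsf D_d$ have components of type $\mathsf A$ or $\mathsf D$.

The model of [SS] differs from Forrester's earlier model [F1] in that the numbers of the two charges are random and governed by a fugacity. Since the charges $1$ and $2$ are linearly dependent, this difference matters at finite size, although the two models have the same bulk limits.

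**Corollary 2.3.** *For all sufficiently large $L$ and $M$, the gas on the circle with exactly $L$ particles of charge one and $M$ of charge two is not Pfaffian. Neither is a $\beta=2$ ensemble with exactly $L$ particles in one interval and $M$ in a disjoint one.*

## 3. Local Statistics

Now put all species on one compact interval, and fix only the total charge $\lambda$. Thus a configuration with $\sum_an_aq_a=\lambda$ has density proportional to $\Omega(\mathbf x)\prod_iw_{a_i}(x_i)/\prod_an_a!$. Fugacities are included in the weights.

**Theorem 3.1.** *For every $N$ and all positive continuous weights, the following ensembles are Pfaffian:*

| | charges | total charge |
|---|---|---|
| I | $e_1,\ 2e_1$ | $2Ne_1$ |
| II | $2e_1,\ e_1+e_2,\ 2e_2$ | $2N(e_1+e_2)$ |
| III | $e_1+e_2,\ 2e_1,\ e_1-e_2$ | $2Ne_1$ |

Ensemble I is the two-charge ensemble. As the fugacity of the middle species increases, II passes from two independent $\beta=4$ ensembles to one $\beta=2$ ensemble. The Boltzmann factor of III is $\Delta(\mathbf x,\mathbf y)^2\Delta(\mathbf y,\mathbf z)^2$, so III consists of two $\beta=2$ ensembles which share the random set of points $\mathbf y$. It passes from two independent $\beta=2$ ensembles to one $\beta=4$ ensemble.

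The converse needs only the behavior at short distances. Say that a point process *has exponents $B$ to order $N$* if there are an open interval $I$ and a point $x_0\in I$ with the following property. For all $n\le N$ and all choices of species,
$$R(x_1,\dots,x_n)=h(\mathbf x)\,\Omega(\mathbf x)\quad\text{on }I^n,$$
where $h$ is continuous and $h(x_0,\dots,x_0)>0$.

**Theorem 3.2.** *The following are equivalent.*

1. *For every $N$, some Pfaffian point process has exponents $B$ to order $N$.*
2. *$B$ is the Gram matrix of vectors chosen, with repetition allowed, from a union of mutually orthogonal copies of the sets of charges* I, II *and* III.

No assumption is made on the law of the population, and infinite systems are allowed. For a gas with nonnegative exponents and a bounded random population, the definition holds whenever there is positive probability that every species has at least $N$ particles. The $\mathrm{Sine}_\beta$ process satisfies it to all orders by [AN, Theorem 1.8].

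**Corollary 3.3.** *Suppose that condition 1 of Theorem 3.2 holds.*

- *If $\beta_{ab}=\beta q_aq_b$ with scalars $0<q_1<\dots<q_\ell$, then either $\ell=1$ and $\beta q_1^2\in\{1,2,4\}$, or $\ell=2$, $\beta q_1^2=1$ and $q_2=2q_1$.*
- *If $\beta_{aa}=1$ and $\beta_{bb}=2$, then $\beta_{ab}=0$.*

In this sense the two-charge ensemble is the only Pfaffian mixture of unequal scalar charges. No interacting Pfaffian mixture on a common interval joins $\beta=1$ directly to $\beta=2$.

## 4. Acknowledgments

The starting point of this work is the search in [SS] for Pfaffian interpolations between the classical ensembles. The Pfaffian structure of ensemble I is due to [RSX, SS], and its bulk limit appears in [F2, §6.7]. The pair $\{2e_1,e_1+e_2\}$ is the plasma of [FJ, FS], and related Pfaffian ensembles appear in [Ma]. We have not found the Pfaffian structure of II or III in the literature. The weight in III is a continuum analogue of Gutzwiller's [G].

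Quiver matrix models come from [KM, Ko]. The realization of classical root systems by free fermions is standard, so part 1 of Theorem 2.1 is to be expected, and several of its type $\mathsf A$ cases are known [Ku, BGS]. Our main contribution is the converse.

Several tools are borrowed. The closures of the determinantal and Pfaffian processes on a finite set, and their symmetries, were studied by Borodin and Rains [BR]. Lemma 5.6 is a continuum form of their Proposition 1.7. The signs and operators in Steps 1 and 3 below are modeled on the Frenkel–Kac construction [FK]. Lemma 5.5 rests on the duality $\beta\leftrightarrow4/\beta$ [F2, Chapter 13].

The closest nonexistence result we know concerns $p$-adic ensembles [P]. The Berezin integral and hyperpfaffian formulas of [Si, SW] are not built from a $2\times2$ kernel, and our results do not conflict with them.

## 5. Proofs

### 5.1 Tame Tables

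Let $E$ be a finite set of *sites*. A *table* is a function $f:2^E\to\mathbb C$. Give each site $j$ two consecutive indices $j',j''$. A table is *Pfaffian* if $f(S)=c\operatorname{Pf}K_S$, where $K$ is antisymmetric and $K_S$ is its restriction to the indices of $S$. It is *determinantal* if in addition $K_{i'j'}=K_{i''j''}=0$ for all $i,j$.

Let $\mathcal P_E$ and $\mathcal D_E$ be the closures of these two sets, and call the elements of $\mathcal P_E$ *tame*. Both closures are algebraic varieties, being closures of images of polynomial maps. So if a table depends rationally on parameters and is tame on a nonempty open set of real parameters, it is tame for all complex parameters at which it is defined.

**Lemma 5.1.**

(a) *The classes $\mathcal P$ and $\mathcal D$ are preserved by restriction to a subset of the sites, and by*

- *rescaling: $f(S)\mapsto c\prod_{i\in S}c_i\cdot f(S)$;*
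- *flipping $j$: $f(S)\mapsto f(S\triangle\{j\})$;*
- *summing out $j$: $f(S)\mapsto f(S)+f(S\cup\{j\})$ for $S\subset E\setminus\{j\}$.*

(b) *If $f$ is tame and $X\subset E$ has $n$ elements, the matrix $[f(S\cup\{t\})]_{S\subset X,\ t\notin X}$ has rank at most $1+\binom{2n}2$.*

(c) *If $|E|=5$ then $\dim\mathcal P_E\le31$. If $|E|=4$ then $\dim\mathcal D_E\le14$.*

*Proof.* (a) Restriction and rescaling are clear. Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For flipping, density and rescaling allow us to assume that the diagonal block of $j$ is $J$. By the Schur complement formula, the replacement
$$\begin{pmatrix}J&U\\-U^{\mathsf T}&K_0\end{pmatrix}\longmapsto\begin{pmatrix}J&iU\\-iU^{\mathsf T}&K_0+U^{\mathsf T}J^{-1}U\end{pmatrix}$$
flips $j$. Adding $1$ to $K_{j'j''}$ adds $f(S)$ to $f(S\cup\{j\})$, and a flip and a restriction then sum out $j$. All these changes preserve the determinantal pattern of zeros.

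(b) Expand the Pfaffian along the two rows of $t$. The result is a linear combination of $K_{t't''}$ and the $\binom{2n}2$ minors $K_{t'r}K_{t''s}-K_{t's}K_{t''r}$, with coefficients independent of $t$. A bound on rank persists in the limit.

(c) The group $SL_2^5$ acts by $K\mapsto gKg^{\mathsf T}$ without changing the table. Suppose the blocks $K_{1j}$ equal $J$, and $K_{23}J^{-1}$ and $K_{24}J^{-1}$ generate the algebra of $2\times2$ matrices. Then the stabilizer of $K$ is $\pm1$. Generic orbits therefore have dimension $15$, and $\dim\mathcal P_E\le1+45-15$. In the determinantal case, conjugation by diagonal matrices gives the bound $1+16-3$. ∎

Put $\Lambda=\mathbb Z^\ell$, with basis $\delta_a$ and form $\langle u,v\rangle=u^{\mathsf T}Bv$. Assign to each site a vector $u_i\in\Lambda$, which we also call its charge, and write $u(S)=\sum_{i\in S}u_i$. A *Coulomb family* is a family of tame tables
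$$f_{\mathbf x}(S)=h_{\mathbf x}(S)\prod_{\{i,j\}\subset S}\omega_{ij}(x_i,x_j),$$
indexed by all choices of distinct positions in an open interval $I$. We require $h_{\mathbf x}(S)$ to be continuous on $I^E$, and $\omega_{ij}$ to be continuous off the diagonal with $|\omega_{ij}|=|x_i-x_j|^{\langle u_i,u_j\rangle}$.

**Lemma 5.2.** *The following moves take Coulomb families to Coulomb families.*

- *Reversal of $j$: replace $u_j$ by $-u_j$, each $\omega_{ij}$ by $1/\omega_{ij}$, and $h(S)$ by $h(S\triangle\{j\})$.*
- *Fusion of $j$ into $i$, when $\langle u_i,u_j\rangle<0$: set $x_j=x_i$ and delete $j$. Replace $u_i$ by $u_i+u_j$, each $\omega_{ik}$ by $\omega_{ik}\omega_{jk}$, and $h(S)$ by $h(S\cup\{j\})$ whenever $i\in S$.*

*Proof.* For reversal, flip $j$ and rescale each other site $i$ by $1/\omega_{ij}$. For fusion, rescale both $i$ and $j$ by $\omega_{ij}^{-1/2}$ and let $x_j\to x_i$. Since $|\omega_{ij}|\to\infty$, the entries containing exactly one of $i,j$ tend to zero. The other entries converge. Now sum out $j$. ∎

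Let $\mathcal R\subset\Lambda$ be the smallest set which contains the $\delta_a$, is closed under negation, and contains $u+v$ whenever $u,v\in\mathcal R$ and $\langle u,v\rangle<0$.

A *triple* will mean a three-element subset of $\{1,\dots,15\}$. There are $455$ triples, and $1+\binom{30}2=436$. So for a tame table, the functions $t\mapsto f(S\cup\{t\})$ indexed by triples are linearly dependent. Linear dependence is preserved by pointwise limits, and by nonzero factors depending only on $S$ or only on $t$.

**Lemma 5.3.** *Fix distinct $x_1,\dots,x_{15}\in\mathbb C$ and put $P_S(t)=\prod_{s\in S}(t-x_s)$ for triples $S$. On any arc avoiding the $x_s$, continuous branches of the $P_S^\gamma$ are linearly independent for all real $\gamma$ outside a finite set of integers.*

*Proof.* If $\gamma\notin\mathbb Z$, these functions transform by distinct characters under analytic continuation around the $x_s$. In general, their Wronskian divided by $\prod_SP_S^\gamma$ is a polynomial in $\gamma$. Its leading coefficient is the Vandermonde determinant of the numbers $P_S'(t)/P_S(t)$, which is nonzero for generic $t$. ∎

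### 5.2 The Proof of Theorem 2.1, Part 2

For sites with species $a_i$, charges $u_i=\delta_{a_i}$ and distinct positions $x_i$, consider the table
$$S\longmapsto\mathbf 1[u(S)=\mathbf n]\;\Omega(\mathbf x_S).\tag{5.1}$$

**Proposition 5.4.** *Suppose that for every population $\mathbf n$ there are disjoint open intervals $J_a$ such that all tables (5.1) with $x_i\in J_{a_i}$ are tame. Then $B$ is of type $\mathsf{BC}$. If these tables all lie in $\mathcal D$, then $B$ is of type $\mathsf A$.*

This implies part 2 of the theorem. Suppose a canonical ensemble with population $\mathbf n$ and $N$ particles is Pfaffian. Then $S\mapsto R(\mathbf x_S)$ is a Pfaffian table for almost all positions, and it vanishes for $|S|>N$. Rescale it by $c^{|S|-N}$, let $c\to\infty$, and remove the weights. This shows that (5.1) is tame for almost all distinct positions, and hence for all of them.

We obtain any smaller population by adding sites, flipping them, deleting them and rescaling. We may also shrink the intervals until they are disjoint. On the circle, stereographic projection changes (5.1) only by a rescaling. So if no $N_0$ exists, the hypothesis of the proposition holds. The determinantal case is identical.

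We prove the proposition in eight steps.

**Step 1: $B$ is integral.** Use population $3\delta_a+\delta_b$, with fifteen sites of species $a$ and further sites $t$ of species $b$. The functions $|P_S|^{\beta_{ab}}$ are then dependent, so $\beta_{ab}\in\mathbb Z$ by Lemma 5.3.

Define a bimultiplicative map $\varepsilon:\Lambda\times\Lambda\to\{\pm1\}$ by
$$\varepsilon(\delta_a,\delta_b)=\begin{cases}(-1)^{\beta_{ab}}&\text{if }a>b,\\-1&\text{if }a=b\text{ and }\beta_{aa}=2,\\1&\text{otherwise.}\end{cases}$$
We claim that for all $u_1,\dots,u_n\in\mathcal R$, all $\lambda\in\Lambda$ and all distinct complex $x_i$, the table
$$S\longmapsto\mathbf 1[u(S)=\lambda]\prod_{i<j\in S}\varepsilon(u_i,u_j)\,(x_j-x_i)^{\langle u_i,u_j\rangle}\tag{5.2}$$
is tame.

First let $u_i=\delta_{a_i}$ and $x_i\in J_{a_i}$, with positions increasing within each species. Then (5.2) is zero or equals (5.1) up to a constant sign. It is rational in the positions, so it is tame for all positions. Reversal, and fusion of consecutive sites, preserve the form (5.2). The claim follows from Lemma 5.2.

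**Step 2: $B$ is positive semidefinite.** Apply (5.2) with all charges equal to $u\in\mathcal R$, with $\lambda=4u$, and with $x_s=s$ for $s\le15$. Lemma 5.3 shows that the norms of the elements of $\mathcal R$ are bounded. If some $u\in\mathcal R$ had negative norm, then $2u,4u,\dots$ would lie in $\mathcal R$. So all these norms are nonnegative.

Write any $v\in\Lambda$ as a sum of elements of $\mathcal R$ with as few terms as possible. No two terms have negative inner product, since such terms could be fused. Hence $\langle v,v\rangle\ge0$.

**Step 3: transfer matrices.** Let $U\subset\mathcal R$ consist of vectors of positive norm, and let $\nu\in\mathbb R^\ell$ have minimal norm in $\nu+\mathbb ZU$. Take a vector space with a basis $v_\mu$ indexed by the elements of minimal norm in this coset. For $u\in U$ put
$$E_uv_\mu=\varepsilon(\mu-\nu,u)\,v_{\mu+u},$$
where $v_{\mu+u}=0$ if $\mu+u$ is not minimal. Then $E_u^2=0$. Let $\Gamma$ be the group generated by the operators $1+cE_u$, with $c\in\mathbb C$ and $u\in U$.

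Write $s_j=\mathbf 1[j\in S]$. We claim that for $u_j\in U$ and $g_j\in\Gamma$, the table
$$S\longmapsto\big(g_nE_{u_n}^{s_n}\cdots g_1E_{u_1}^{s_1}g_0\big)_{\nu\nu}\tag{5.3}$$
is tame.

In (5.2) take $\lambda=0$ and $x_j=\eta^{-j}$, and rescale site $j$ by $x_j^{\langle\nu+u_j/2,\,u_j\rangle}$. Put
$$\mu_j=\nu+\sum_{i\le j}s_iu_i,\qquad d_j=\tfrac12\big(\langle\mu_j,\mu_j\rangle-\langle\nu,\nu\rangle\big)\ge0.$$
If $u(S)=0$, then $d_0=d_n=0$. As $\eta\downarrow0$, the entry at $S$ is asymptotic to
$$\prod_jx_j^{d_j-d_{j-1}}\prod_{j\in S}\varepsilon(\mu_{j-1}-\nu,u_j)=\eta^{\sum_jd_j}\prod_{j\in S}\varepsilon(\mu_{j-1}-\nu,u_j).$$
The limit is (5.3) with all $g_j=1$. Rescaling an extra site and summing it out inserts a factor $1+cE_u$. This proves the claim.

**Step 4: $B$ is positive definite.** Otherwise $\Lambda$ contains a nonzero null vector. Every term of a shortest decomposition of it, as in Step 2, is null. So $\mathcal R$ contains a null vector $\theta\ne0$. Since $\theta\neq\pm\delta_a$, we can write $\theta=u'-u$ with $u,u'\in\mathcal R$ and $\langle u,u\rangle=\langle u,u'\rangle>0$.

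Apply Step 3 with $U=\{\pm u,\pm u'\}$ and $\nu=-u/2$. The minimal vectors are $\pm u/2+k\theta$ for $k\in\mathbb Z$, and the steps $u,u'$ join them into an infinite path. We can therefore choose the signs of the basis vectors so that all nonzero entries of $E_u$ and $E_{u'}$ equal $1$. Identify the space with $\mathbb C[z,z^{-1}]^2$, where $z$ increases $k$ by one. With $e=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$,
$$E_u=e,\qquad E_{-u}=\pm e^{\mathsf T},\qquad E_{u'}=ze,\qquad E_{-u'}=\pm z^{-1}e^{\mathsf T}.$$
The signs are constant because $\varepsilon(v,u)\varepsilon(v+u,-u)=\varepsilon(u,u)$ for all $v$, and likewise for $u'$.

Thus $\Gamma$ contains $SL_2(\mathbb C)$ and
$$(1+ze)(1-z^{-1}e^{\mathsf T})(1+ze)=ze-z^{-1}e^{\mathsf T}.$$
It therefore contains $\operatorname{diag}(z,z^{-1})$. So $z^{2k}X$ is conjugate to $e$ under $\Gamma$, for every integer $k$ and every nonzero nilpotent $X\in\mathbb C^{2\times2}$.

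For generic nilpotents $X_j$, every ordered subproduct has nonzero diagonal entries. Given any integers $k_j$, formula (5.3) then provides a tame table which is nonzero exactly when $\sum_{j\in S}k_j=0$. Take seven sites with $k_j=1,2,4,\dots,64$, and $128$ more with $k_j=0,-1,\dots,-127$. The matrix in Lemma 5.1(b) has rank $128$, while the bound is $92$. This is a contradiction.

**Step 5: the norms.** We need the following limit. Here $\mathbb T$ is the unit circle.

**Lemma 5.5.** *Let $\beta$ and $r$ be positive integers, let $x_1,\dots,x_r\in\mathbb T$ be distinct, and let $\zeta_1,\dots,\zeta_p$ lie in the open unit disc. Put*
$$I_M(\mathbf x;\boldsymbol\zeta)=\int_{\mathbb T^M}|\Delta(\mathbf y)|^\beta\prod_{i=1}^M\Big[y_i^r\prod_s(1-x_s\bar y_i)^\beta\prod_j(1-\zeta_j\bar y_i)\Big]d\mathbf y.$$
*There are nonzero constants $C_M$, depending only on $M,r,\beta$, such that*
$$\lim_{M\to\infty}C_M(x_1\cdots x_r)^{-M}I_M(\mathbf x;\boldsymbol\zeta)=|\Delta(\mathbf x)|^{4/\beta-4}\prod_{s,j}(1-\zeta_j\bar x_s)^{-2/\beta},$$
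*locally uniformly in $\boldsymbol\zeta$.*

*Proof.* We use these properties of the Jack polynomials $P^{(\alpha)}_\kappa$ [Mac, VI.4, VI.5, VI.10]. They are orthogonal on the torus for the weight $|\Delta|^{2/\alpha}$. In $M$ variables, $P^{(\alpha)}_{(r^M)}(\mathbf y)=(y_1\cdots y_M)^r$. Finally, with constants $b_\kappa>0$,
$$\prod_{i,j}(1+y_iz_j)=\sum_\kappa P_\kappa^{(\alpha)}(\mathbf y)P_{\kappa'}^{(1/\alpha)}(\mathbf z),\qquad\prod_{i,j}(1-y_iz_j)^{-1/\alpha}=\sum_\kappa b_\kappa P_\kappa^{(\alpha)}(\mathbf y)P_\kappa^{(\alpha)}(\mathbf z).$$

Let $\mathbf z$ list the $\zeta_j$ and $\beta$ copies of each $x_s$. The first identity, with $\alpha=2/\beta$, shows that $I_M$ is a nonzero constant times $P^{(\beta/2)}_{(M^r)}(\mathbf z)$. Write
$$\prod_j(1-z_jv)^{-2/\beta}=\sum_{k\ge0}g_kv^k,\qquad|\Delta(\mathbf v)|^{4/\beta}=\sum_{\mathbf k\in\mathbb Z^r}c_{\mathbf k}\mathbf v^{\mathbf k}\quad(\mathbf v\in\mathbb T^r),$$
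and set $g_k=0$ for $k<0$. The second identity, in $r$ variables with $\alpha=\beta/2$, shows that $P^{(\beta/2)}_{(M^r)}(\mathbf z)$ is a nonzero constant times
$$\sum_{\mathbf k}c_{\mathbf k}\,g_{M+k_1}\cdots g_{M+k_r}.\tag{5.4}$$
This holds first for $|z_j|<1$. Since $c_{\mathbf k}=0$ unless $\sum k_i=0$, the sum is finite, and so the identity holds for all $\mathbf z$.

For our $\mathbf z$, the generating function is $W(v)\prod_s(1-x_sv)^{-2}$, where $W(v)=\prod_j(1-\zeta_jv)^{-2/\beta}$ is analytic near the closed disc. Hence
$$g_k=k\sum_sA_sx_s^k+O(1),\qquad A_s=W(\bar x_s)\prod_{s'\ne s}(1-x_{s'}\bar x_s)^{-2}.$$
Every index in a nonzero term of (5.4) lies in $[0,rM]$. Also $\sum|c_{\mathbf k}|<\infty$, because $|1-v|^{4/\beta}$ has an absolutely convergent Fourier series. By dominated convergence, (5.4) divided by $M^r$ equals
$$\sum_{s_1,\dots,s_r}|\Delta(x_{s_1},\dots,x_{s_r})|^{4/\beta}\prod_iA_{s_i}x_{s_i}^M+o(1).$$
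Only permutations contribute, and $\prod_sA_s=|\Delta(\mathbf x)|^{-4}\prod_sW(\bar x_s)$. All the estimates are locally uniform in $\boldsymbol\zeta$. ∎

Such integrals arise from (5.2) as follows. Place sites of one charge, of norm $\beta$, at the $L$-th roots of unity, listed consecutively by increasing argument $\phi\in[0,2\pi)$. For any $M$ of them,
$$\Delta(\mathbf y)=i^{\binom M2}\prod_ke^{i(M-1)\phi_k/2}\,|\Delta(\mathbf y)|.$$
Rescale these sites, sum them out, and let $L\to\infty$. In entries where exactly $M$ of them are present, this integrates them against $|\Delta(\mathbf y)|^\beta\prod_kg(y_k)$, for any continuous $g$ we choose. Below, sites of equal charge are listed consecutively, so the signs $\varepsilon$ contribute only a constant.

Put $\Phi=\mathcal R\setminus\{0\}$. We prove two facts.

*(a) Every $u\in\Phi$ has norm $1$, $2$ or $4$.* Let $\beta$ be the norm of $u$. Use sites of charge $u$ on $\mathbb T$, with $\lambda=(M+4)u$. The functions $t\mapsto\Delta(\mathbf x_S,t)^\beta I_M(\mathbf x_S,t;\varnothing)$, indexed by triples, are dependent. By Lemma 5.5, so are the functions $P_S^\beta|P_S|^{4/\beta-4}$. On a short arc, $|t-x_s|$ is a constant times $t^{-1/2}(t-x_s)$. Lemma 5.3 now gives $\beta-4+4/\beta\in\mathbb Z$, so $\beta$ divides $4$.

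*(b) If $u,v\in\Phi$ and $u$ has norm $4$, then $m=\langle u,v\rangle$ is even. If $v$ also has norm $4$, then $4$ divides $m$.* For parallel vectors this follows from (a) and integrality. So assume that $u,v$ are independent and $m\ge0$.

Put sites of charge $u$ on $\mathbb T$ and sites of charge $v$ on $\frac12\mathbb T$, with $\lambda=(M+3)u+(M'+1)v$. Integrate $M$ particles of the first kind and $M'$ of the second. Let $M\to\infty$, using Lemma 5.5 with $r=3$ and with each point of $\frac12\mathbb T$ repeated $m$ times. We find that the functions
$$F_S(t)=\int\Delta(t,\boldsymbol\zeta)^{\langle v,v\rangle}\prod_{s\in S}\Big[(1-t\bar x_s)\prod_{j=1}^{M'}(1-\zeta_j\bar x_s)\Big]^{m/2}\prod_jg(\zeta_j)\,d\boldsymbol\zeta$$
are dependent, where the integral is over points ordered by argument. Taking $M'=0$ shows that $m$ is even.

If $v$ has norm $4$, it remains to exclude $m=2$. Write $t=\bar\tau/2$ and $\zeta_j=\bar y_j/2$. For a suitable $g$, and up to a factor independent of $S$,
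$$F_S(t)=I_{M'}(\tau;\bar{\mathbf x}_S/2)\prod_{s\in S}(1-t\bar x_s),$$
where $I_{M'}$ has $r=1$ and $\beta=4$. Letting $M'\to\infty$ shows that the functions $\prod_{s\in S}(1-t\bar x_s)^{1/2}$ are dependent. This contradicts Lemma 5.3.

**Step 6: exclusion of $\mathsf E_6$.** Suppose in this step that all $\beta_{aa}=2$. Then $\Phi$ consists of vectors of norm $2$ and is closed under their reflections, so it is a simply laced root system. Also $\varepsilon(u,u)=(-1)^{\langle u,u\rangle/2}$ on $\Lambda$.

Suppose that $\Phi$ contains $\mathsf E_6$. In suitable orthonormal coordinates it then contains $\mathsf D_5$ and
$$\alpha=\tfrac12(e_1+\dots+e_5)+\tfrac{\sqrt3}2e_6.$$
We show that every table on five sites is tame, contrary to Lemma 5.1(c).

Apply Step 3 with $U=\mathsf D_5\cup\{\pm\alpha\}$ and $\nu=e_1-e_6/\sqrt3$, which has norm $4/3$. To check minimality, note that a vector of the coset has sixth coordinate $(3k-2)/(2\sqrt3)$ for some integer $k$.

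- If $k$ is odd, its other five coordinates are half-integers.
- If $k=0$, its other coordinates are integers with odd sum.
- For the other even $k$, the sixth coordinate alone contributes at least $4/3$.

In each case the norm is at least $4/3$.

Let $V$ be the span of the ten basis vectors with $k=0$. Label them by their first five coordinates $\mu\in\{\pm e_1,\dots,\pm e_5\}$. Define a bilinear form on $V$ by $(v_\mu,v_{-\mu})=\varepsilon(2e_1,\mu-e_1)$, with all other pairings zero. It is symmetric because $\varepsilon(2e_1,2e_1)=1$. For $\gamma=\mu'-\mu\in\mathsf D_5$,
$$(E_\gamma v_\mu,v_{-\mu'})\,(v_\mu,E_\gamma v_{-\mu'})=\varepsilon(-\gamma-2e_1,\gamma)\,\varepsilon(2e_1,\gamma)=-1.$$
So the $E_\gamma$ act on $V$ as root vectors of $\mathfrak{so}(V)$, and the operators $1+cE_\gamma$ generate $SO(V)$. Moreover, the compression of $(1+E_{-\alpha})E_\alpha^s$ to $V$ is $(-\Pi)^s$ for $s=0,1$. Here $\Pi$ projects onto the span of the $v_{-e_i}$ along the span of the $v_{e_i}$.

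In (5.3) take the five charges
$$e_2-e_1,\quad-e_2-e_1,\quad\alpha,\quad e_1+e_2,\quad e_1-e_2.$$
Take $g_2=g$ and $g_3=g'(1+E_{-\alpha})$, where $g,g'$ are products of the operators $1+cE_\gamma$ with $\gamma\in\mathsf D_5$. Let the other $g_j$ equal $1$. After rescaling, the table is
$$f(S)=\big(\mathbf a_{s_4s_5},\ \Pi^{s_3}\mathbf b_{s_1s_2}\big).\tag{5.5}$$
The frames $\mathbf a$ and $\mathbf b$ are arbitrary rotations of two fixed frames, each consisting of $v_{\pm e_1},v_{\pm e_2}$ up to sign.

Let $G$ be the Gram matrix of $\mathbf b$, which is nonsingular. By Witt's theorem and rescaling, $\mathbf b$ may be any frame whose Gram matrix is a nonzero multiple of $G$. By taking limits, it may be any basis of a totally isotropic four-dimensional subspace. Indeed, if $\mathbf b^*$ is an isotropic frame dual to such a basis, then $\mathbf b+\eta\,\mathbf b^*G$ has Gram matrix $2\eta G$. The same applies to $\mathbf a$.

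Identify $V$ with $\mathbb C^5\oplus\mathbb C^5$, so that the form pairs the two summands and $\Pi$ projects onto the first. For antisymmetric $4\times4$ matrices $P,Q$ and vectors $x,y\in\mathbb C^4$, take the isotropic frames
$$\mathbf a=\left(\begin{pmatrix}P^{\mathsf T}\\x^{\mathsf T}\end{pmatrix},\begin{pmatrix}I\\0\end{pmatrix}\right),\qquad\mathbf b=\left(\begin{pmatrix}I\\0\end{pmatrix},\begin{pmatrix}Q\\y^{\mathsf T}\end{pmatrix}\right).$$
View (5.5) as a pair of $4\times4$ matrices $(M_0,M_1)$ indexed by $s_3$. Then
$$M_1=I,\qquad M_0-M_1=PQ+xy^{\mathsf T}.$$

Block diagonal $P,Q$ give $PQ=\operatorname{diag}(\kappa_1,\kappa_1,\kappa_2,\kappa_2)$ for any $\kappa_1\neq\kappa_2$. A rank one perturbation in coordinates $2$ and $4$ gives that $2\times2$ block an arbitrary characteristic polynomial. So $M_0-M_1$ can have any four distinct eigenvalues. Changing bases within the two frames multiplies the pair on the left and right by arbitrary invertible matrices. We obtain a dense set of pairs, so $\mathcal P_E=\mathbb C^{32}$, as claimed.

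**Step 7: $B$ is of type $\mathsf{BC}$.** Adjoin to $\Lambda$ the halves of the norm $4$ vectors of $\Phi$. By Step 5 the resulting lattice is integral. Its unit vectors therefore form a set $\{\pm e_1,\dots,\pm e_k\}$ with the $e_i$ orthonormal.

A basis vector $\delta_a$ of norm $1$ or $4$ equals some $\pm e_i$ or $\pm2e_i$. Suppose that $\delta_a$ has norm $2$. The vector $\delta_a-\sum_i\langle\delta_a,e_i\rangle e_i$ lies in the lattice and is orthogonal to every $e_i$, so it is not a unit vector. Hence either $\delta_a=\pm e_i\pm e_j$, or $\delta_a$ is orthogonal to every $e_i$.

The species of this last kind satisfy the hypothesis of the proposition by themselves. By Step 6, the root system they generate has only components of types $\mathsf A$ and $\mathsf D$, so it embeds in some $\mathsf D_d$. All the $\delta_a$ therefore embed in $\mathsf{BC}_{k+d}$. They are linearly independent by Step 4.

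**Step 8: the determinantal case.** Now the tables (5.2) and (5.3) lie in $\mathcal D$. Suppose that $u=\delta_a$ has norm $\beta\in\{1,4\}$.

For $x_1<\dots<x_5$, the matrix $[\,|x_i-x_j|^\beta]$ is nonsingular. Its determinant is $8(x_5-x_1)\prod_i(x_{i+1}-x_i)$ when $\beta=1$, and a nonzero multiple of $\Delta(\mathbf x)^2$ when $\beta=4$. Choose distinct points $t_k,t_k'$ close to, but different from, $x_k$ for $1\le k\le5$. Use (5.2) with $\lambda=2u$ and the following sites, listed in increasing order of position:

- charge $u$ at $x_i$ for $i\le4$, rescaled by $c_i$;
- charge $u$ at $t_k$, rescaled by $\eta z_k$;
- charge $-u$ at $t_k'$, rescaled by $\eta z_k'\prod_{i\le4}|t_k'-x_i|^\beta$.

Sum out the last ten sites. The entry at $S\subset\{1,2,3,4\}$ becomes
$$\eta^{\left||S|-2\right|}\,|\Delta(\mathbf x_S)|^\beta\prod_{i\in S}c_i\cdot\big(F_S+O(\eta)\big).$$
Here $F_S=1$ for $|S|=2$, and
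$$F_{\{i\}}=\sum_kz_k|t_k-x_i|^\beta,\qquad F_\varnothing=\sum_{k<l}z_kz_l|t_k-t_l|^\beta.$$
At the complements of these five sets, $F$ is given by the same formulas with $z',t'$ in place of $z,t$.

Remove the powers of $\eta$ and set $\eta=0$. The Jacobian in $(\mathbf x,\mathbf c),\mathbf z,\mathbf z'$ is block triangular. The six entries $c_ic_j|x_i-x_j|^\beta$ generically contribute rank $5$: four from the $c_i$ and one from the cross-ratio. The variables $\mathbf z$ contribute rank $5$, through four independent linear forms and a nondegenerate quadratic form. So do the variables $\mathbf z'$. The rank is therefore at least $15$ for small $\eta\ne0$, contrary to Lemma 5.1(c). Hence all $\beta_{aa}=2$.

Suppose next that $\Phi$ contains $\mathsf D_4$. Repeat Step 6 with $U=\mathsf D_4$ and $\nu=e_1$, omitting $\pm\alpha$. The resulting table is the matrix of pairings between two arbitrary isotropic four-frames in $\mathbb C^8$. This can be any invertible $4\times4$ matrix, again contrary to Lemma 5.1(c). So every component of $\Phi$ has type $\mathsf A$, and $\Phi$ embeds in some $\mathsf A_d$. ∎

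### 5.3 The Proof of Theorem 2.1, Part 1

Let $\mu$ be a finite measure on a space of particles. Give each particle $y$ two indices $y',y''$, and let $\partial$ be an additional list of indices of even length. Let $H$ be a bounded measurable antisymmetric function on pairs of indices. For a list $\mathbf r$ of indices of even length, put
$$G(\mathbf r)=\sum_{n\ge0}\frac1{n!}\int\operatorname{Pf}H[\partial,\mathbf r,y_1',y_1'',\dots,y_n',y_n'']\,d\mu^n(\mathbf y).$$

**Lemma 5.6.** *If $G(\varnothing)\ne0$, then $G(\mathbf r)/G(\varnothing)=\operatorname{Pf}[G(r_i,r_j)/G(\varnothing)]$.*

*Proof.* First let $\mu=\sum_kc_k\delta_{y_k}$ be a finite sum. Form the matrix on $\partial$, $\mathbf r$ and all the $y_k',y_k''$. Multiply row and column $y_k'$ by $c_k$, and then add $J$ to the diagonal block of each $y_k$. The Pfaffian of the result is $G(\mathbf r)$. Taking the Schur complement onto $\mathbf r$ proves the identity.

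For general $\mu$, apply this to empirical measures and use the law of large numbers for U-statistics. By Hadamard's inequality the $n$-th term is at most $C^{n+1}n^{n/2}/n!$, so the limit may be taken term by term. ∎

Consequently, a process whose density for $n$ particles is proportional to
$$\mathcal J(\mathbf x)=\operatorname{Pf}H[\partial,x_1',x_1'',\dots,x_n',x_n'']$$
is Pfaffian, with kernel $G(\cdot,\cdot)/G(\varnothing)$ relative to $\mu$. We include the weights in $\mu$.

Let the charges lie in $\mathsf{BC}_d$, and let $\lambda=\sum_k\lambda_ke_k$ be the total charge. Give a particle two indices according to its charge, with $\sigma,\sigma'=\pm1$:

- $\sigma e_k+\sigma'e_l$ has indices of kinds $(k,\sigma)$ and $(l,\sigma')$;
- $2\sigma e_k$ has two indices of kind $(k,\sigma)$, and the entries of the second are differentiated in the position;
- $\sigma e_k$ has one index of kind $(k,\sigma)$ and one of kind $0$.

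The entry of $H$ between $(k,\sigma)$ at $x$ and $(k,-\sigma)$ at $y$ is $1/(y-x)$. The entry between indices of kind $0$ is $\operatorname{sgn}(y-x)$, as in [dB]. For each $k$ and $0\le j<|\lambda_k|$, the list $\partial$ contains an index having entry $x^j$ with $(k,\operatorname{sgn}\lambda_k)$ at $x$. If $\sum_k\lambda_k$ is odd, it contains one more index, having entry $1$ with each index of kind $0$. All other entries vanish.

Up to sign, $\mathcal J$ factors over $k=0,1,\dots,d$. For $k\ge1$, the factor vanishes unless $\sum_i\langle q_{a_i},e_k\rangle=\lambda_k$. In that case it is a confluent Cauchy–Vandermonde determinant, of modulus
$$\prod_{i<j}|x_i-x_j|^{\langle q_{a_i},e_k\rangle\langle q_{a_j},e_k\rangle}.$$
The factor for $k=0$ is then $\pm1$. Therefore
$$|\mathcal J(\mathbf x)|=\mathbf 1\Big[\sum_iq_{a_i}=\lambda\Big]\,\Omega(\mathbf x).$$

If the charges are linearly independent, the indicator selects a single population. If the intervals are disjoint, $H$ is bounded. The function $\mathcal J$ is real and symmetric in the particles. It is continuous and nonzero on the connected set where each species is in increasing order. So its sign is constant, and Lemma 5.6 shows that the ensemble is Pfaffian.

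In type $\mathsf A$, every particle has one positive and one negative index, and we list the positive one first. Give each index of $\partial$ the sign opposite to that of the indices it meets. Since $\sum_k\lambda_k=0$, the list $\partial$ has equally many indices of each sign. As $H$ joins only opposite signs, $G(r,r')=0$ whenever $r$ and $r'$ have the same sign. The ensemble is therefore determinantal. ∎

### 5.4 The Proof of Theorem 3.1

We use the same $\mathcal J$, and must now compare its signs for different populations. Let $m$ be the number of particles whose two indices have different values of $k$. This number is even in all three ensembles. Sorting the indices by $k$ therefore produces the sign $(-1)^{m(m-1)/2}=i^m$. We remove it by multiplying one row and column of each such particle by $i$.

Up to a sign depending only on $N$, what remains is a product of two factors, the first being a confluent Vandermonde determinant. In I, the second is $\operatorname{Pf}[\operatorname{sgn}(x_j-x_i)]=\operatorname{sgn}\Delta(\mathbf x)$, where $\mathbf x$ lists the particles of charge $e_1$. In II, it is another confluent Vandermonde determinant. In III, let $\mathbf x$ and $\mathbf z$ list the particles of charges $e_1+e_2$ and $e_1-e_2$, and put $C_{ij}=1/(z_j-x_i)$. The second factor is
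$$\operatorname{Pf}\begin{pmatrix}0&C\\-C^{\mathsf T}&0\end{pmatrix}=\frac{\Delta(\mathbf x)\Delta(\mathbf z)}{\prod_{i,j}(z_j-x_i)}.$$
In each case the product is $\Omega$. Lemma 5.6 now settles I and II.

In III the function $H$ is unbounded. Replace $1/(z-x)$ by $c_\eta(x,z)=(z-x)/((z-x)^2+\eta^2)$, and call the resulting sums $G_\eta$. They have finitely many terms. If $\mathbf r$ consists of whole particles, the Vandermonde factor keeps the integrands uniformly bounded. Hence $G_\eta(\mathbf r)\to G(\mathbf r)$ as $\eta\to0$.

For two single indices, expand the Vandermonde factor in monomials. Then $G_\eta(r,r')$ is a polynomial in the two positions and in quantities of the forms
$$c_\eta(x,z),\qquad\int c_\eta(x,z)z^jw_a(z)\,dz,\qquad\iint c_\eta(x,z)x^jz^kw_a(x)w_b(z)\,dx\,dz.$$
These converge almost everywhere, because conjugate Poisson integrals of $L^2$ functions converge almost everywhere and in $L^2$. So the kernels converge, and their limit is a kernel for III. ∎

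### 5.5 The Proof of Theorem 3.2

The ensembles of Theorem 3.1 have the required exponents to an order which tends to infinity with $N$. Discarding a species preserves the Pfaffian property. So does splitting a species by independent marks, and so does taking an independent union of processes with different species. Thus 2 implies 1.

Assume 1. For any finite list of sites, choose a process whose order is at least the length of the list. The tables $S\mapsto R(\mathbf x_S)$ form a Coulomb family with $\omega_{ij}=|x_i-x_j|^{\langle u_i,u_j\rangle}$. When all positions equal $x_0$, the factor $h(S)$ is positive and depends only on $u(S)$. Reversal and fusion preserve these properties, so such families exist for all lists of charges in $\mathcal R$.

Place the sites at $x_0+\eta\xi_i$ and let $\eta\to0$. It follows that the functions $|P_S|^{\langle u,v\rangle}$ are dependent for all $u,v\in\mathcal R$. As in Steps 1 and 2, $B$ is integral and positive semidefinite, so charges $q_a$ exist. Local integrability gives $\beta_{ab}>-1$, and hence $\beta_{ab}\ge0$.

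Now restrict to a set of species with linearly independent charges. At the positions $x_0+\eta\xi_i$, an entry of population $\mathbf m$ equals
$$h\,\eta^{Q(\mathbf m)}\,\Omega(\boldsymbol\xi_S),\qquad Q(\mathbf m)=\tfrac12\langle\mathbf m,\mathbf m\rangle-\tfrac12\sum_a\beta_{aa}m_a.$$
For any $\mathbf n$, the exponent differs from $\frac12\langle\mathbf m-\mathbf n,\mathbf m-\mathbf n\rangle$ by an affine function of $\mathbf m$, which rescaling removes. Letting $\eta\to0$ shows that (5.1) is tame for all distinct real positions. By Proposition 5.4, every linearly independent set of charges embeds in some $\mathsf{BC}_d$.

Next we show that $\beta_{ab}$ is even when $q_a$ and $q_b$ are independent. Suppose it is odd. We may assume $\beta_{aa}\le\beta_{bb}$, so that $0<\beta_{ab}<\beta_{bb}$. The two species may now be interleaved in any order. Hence, for any ordering of the sites, the table
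$$\mathbf 1[u(S)=\mathbf n]\prod_{i<j\in S}(x_j-x_i)^{\langle u_i,u_j\rangle}$$
is tame for increasing positions, and therefore for all positions.

List first fifteen sites of species $a$. Then, for each $T\subset\{1,\dots,15\}$, list a site $t_T$ of species $a$, immediately preceded and followed by $|T|$ sites of species $b$. Assign one preceding and one following site to each $s\in T$. Reverse the preceding site and fuse it into $s$, and then fuse the following site into $s$. Both fusions are allowed, since
$$\langle\delta_a,-\delta_b\rangle<0\quad\text{and}\quad\langle\delta_a-\delta_b,\delta_b\rangle<0.$$
Together they leave the charge of $s$ unchanged. They multiply its interaction with $t_T$ by $-1$, and leave its interactions with the other $t_{T'}$ unchanged.

Choose $\mathbf n$ so that the final total charge is $4\delta_a$, and let all the $t_T$ approach one point. It follows that the functions $T\mapsto(-1)^{|S\cap T|}$, indexed by triples, are dependent. This is impossible, since they are distinct characters.

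We now know that all norms are $1$, $2$ or $4$, and that distinct charges have inner product $0$ or $2$. Join two distinct charges if their inner product is $2$. An edge then either joins $q$ to $2q$, where $q$ has norm $1$, or joins a charge of norm $2$ to one of norm $4$. Different components of this graph are orthogonal, so it remains to identify each component.

If a component contains a charge $q$ of norm $1$, it lies in $\{q,2q\}$, since any other neighbor of $2q$ would have inner product $1$ with $q$. This is contained in I.

Every other component is bipartite, with the two parts having norms $2$ and $4$. If it has at most two vertices, it is contained in II. Otherwise some vertex $p$ has two neighbors $q,q'$, and these are orthogonal. Computing norms gives $p=(q+q')/2$ if $p$ has norm $2$, and $p=q+q'$ if $p$ has norm $4$. These are the sets II and III. Since inner products are nonnegative, a fourth charge is adjacent to $p$ exactly when it is adjacent to $q$ or $q'$. Bipartiteness forbids both from happening, so the component has no fourth vertex. ∎
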